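# Adaptive line-of-sight (ALOS) guidance without constant crab angles: global convergence on curved 3-D paths in monotone crab fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability proofs for 3-D adaptive line-of-sight (ALOS) guidance treat the crab angles as constants. On a curved path, this fails even in a uniform current. We replace the two constants in the kinematic model by an unknown steady *crab field*, which maps position and heading to ground velocity. For Lipschitz, strongly monotone fields, we give a switched ALOS law with fixed gains and a function-valued estimate that uses only position measurements. This class contains every steady Lipschitz current that is uniformly slower than the vehicle. For $C^5$ fields, under an explicit gain condition, the path and crab estimation errors converge to zero from every initial state. The result covers all bounded paths of bounded curvature, and also unbounded ones if the field does not depend on position. For currents with $q\ge2$ bounded derivatives and a smooth simple closed path, $n$ adaptive states give a mean-square position and heading error, plus switching rate, of order $n^{-2q}$. This is optimal up to a logarithmic factor among laws with bounded states and Lipschitz constants. On closed paths, a search law also achieves convergence for nondegenerate fields with positive surge that are not monotone.

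## 1 Introduction

Integral and adaptive line-of-sight laws compensate for wind and currents by integrating the cross-track error (Børhaug et al., 2008; Fossen, 2023; Fossen and Aguiar, 2024). Results for curved paths include a planar design that estimates a constant current from the velocity through the water (Belleter et al., 2019), a 3-D law without integral action (Coates et al., 2023), and an input-to-state stable integral law (Schmidt-Didlaukies et al., 2024). Observers for time-varying sideslip give bounded errors (Liu et al., 2017). The fixed-time 3-D scheme of Yang et al. (2026) is analyzed for nearly constant crab angles on straight segments.

Coates and Fossen (2025) derived a spherical amplitude–phase model and used it to study uniform semi-global exponential stability (USGES) of 3-D ALOS guidance. They left global stability on arbitrary curved paths open. Their analysis also takes the crab angles to be constant. The two limitations are linked, because a vehicle that turns in a current must change its crab angles. The question is thus whether fixed-gain position feedback can follow a curved path exactly when the crab angles are unknown functions of heading and position.

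We answer this question for the kinematic model with steady fields. The contributions are:

1. Global convergence on paths of bounded curvature, for $C^5$ monotone fields and under a gain condition, provided that the path is bounded or the field is independent of position.
2. USGES when a persistently exciting regressor represents the field.
3. The best accuracy attainable with $n$ states and bounded gains on a smooth simple closed path, up to a logarithmic factor.
4. For non-monotone fields, an obstruction to exponential stability, and a law that still converges on closed paths if the field is nondegenerate and has positive surge.

Several tools are borrowed. Function-valued estimates appear in learning control (Messner et al., 1991; Xu and Huang, 2008) and in kernel adaptive control with a known input matrix (Boffi et al., 2022). Our update is of the immersion-and-invariance type used for monotone parametrizations (Astolfi and Ortega, 2003; Tyukin et al., 2007). In output regulation, Astolfi et al. (2022) analyze truncated harmonic internal models, and Bin et al. (2023) show that smooth finite-dimensional regulators cannot in general be robustly exact. In the present problem, the input lies on a sphere, the whole input map is unknown, and so is the rate of progress along the path.

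Sections 2 and 3 set up the model. Section 4 gives the guidance law and its stability properties, Section 5 treats the number of states, Section 6 treats non-monotone fields, and Section 7 concludes.

## 2 Kinematic preliminaries

Let $p\in\mathbb R^3$ be the North–East–Down position. The path $p_d:\mathbb R\to\mathbb R^3$ is a $C^2$ curve parametrized by arc length $\varpi$, with tangent $\tau=p_d'$ and $|p_d''|\le\kappa$. It may intersect itself and have vertical tangents. Define

$$e=p-p_d(\varpi),\qquad \Pi=I-\tau\tau^\top .$$

Fix $\rho>0$ with $\kappa\rho\le1/2$, and suppose that $|e|<\rho$. Consider the maximal interval around $\varpi$ on which $|p-p_d(s)|\le\rho$. There, $|p-p_d(s)|^2/2$ has second derivative at least $1/2$. The interval is therefore bounded and contains a unique, interior minimizer, which we call the *foot point*. Moving $\varpi$ to it does not increase $|e|$ and gives $\tau^\top e=0$.

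By the implicit function theorem, the foot point can be continued as a locally $C^1$ function of $p$ while $|e|\le\rho$. Then

$$\dot\varpi=\frac{\tau^\top\dot p}{1-e^\top p_d''},\qquad \frac{d}{dt}\frac{|e|^2}{2}=e^\top\dot p. \tag{1}$$

Throughout, $c$ and $C$ are positive constants that may change from line to line.

### 2.1 Spherical amplitude–phase model

The heading is the unit vector along the body $x$-axis. In terms of yaw $\psi$ and pitch $\theta$, it is

$$h(\psi,\theta)=[\cos\theta\cos\psi,\ \cos\theta\sin\psi,\ -\sin\theta]^\top\in S^2.$$

The model of Coates and Fossen (2025) reads

$$\dot p=U\,h(\psi+\beta_c,\theta-\alpha_c), \tag{2}$$

where $U$ is the speed and $\beta_c,\alpha_c$ are the horizontal and vertical crab angles.

## 3 Crab-field formulation

We let the amplitude and the phases in (2) depend on position and heading:

$$\dot p=V(t)F(p,h)+d(t). \tag{3}$$

The input is $h\in S^2$. The crab field $F:\mathbb R^3\times S^2\to\mathbb R^3$, the factor $V>0$ and the disturbance $d$ are unknown. Extend $F$ homogeneously by $\bar F(p,x)=|x|F(p,x/|x|)$ and $\bar F(p,0)=0$.

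**Definition 1 (Monotone crab field).** The field $F$ is *monotone*, with constants $0<m\le M$ and $L\ge0$, if for all arguments

$$\begin{aligned}
(x-x')^\top\big(\bar F(p,x)-\bar F(p,x')\big)&\ge m|x-x'|^2,\\
|\bar F(p,x)-\bar F(p,x')|&\le M|x-x'|,\\
|F(p,h)-F(p',h)|&\le L|p-p'|.
\end{aligned}\tag{4}$$

We write $K=M/m$. Taking $x'=0$ gives $|F|\le M$ and the positive surge property $h^\top F\ge m$.

**Remark 1.** For $h=x/|x|$ and $h'=x'/|x'|$,

$$|x-x'|^2=(|x|-|x'|)^2+|x||x'||h-h'|^2. \tag{5}$$

Consequently, $F=Ah+g(p,h)$ is monotone if $g$ is Lipschitz and

$$m:=\lambda_{\min}\big(\tfrac12(A+A^\top)\big)-\sup|g|-\operatorname{Lip}_h g>0 .$$

A vehicle with constant speed $V$ through a steady Lipschitz current or wind $v_c(p)$ has $F=h+v_c(p)/V$. This is monotone whenever $\sup|v_c|<V$. The threshold cannot be raised, since the vehicle makes no headway against a current of speed $V$. With an additional compass bias $\beta_0$, it suffices that $\sup|v_c|<V\cos\beta_0$.

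**Proposition 1.** *Let $F$ be monotone. For each $p$ and $\tau\in S^2$, there is a unique heading $h^*(p,\tau)$ such that $F(p,h^*)$ is a positive multiple of $\tau$. It satisfies $\tau^\top h^*\ge1/K$. Both $h^*$ and the crab vector*

$$b(p,\tau)=\tau-\frac{h^*}{\tau^\top h^*} \tag{6}$$

*are Lipschitz. They are $C^q$ if $F$ is $C^q$.*

**Proof.** By (4), the map $x\mapsto x-(m/M^2)(\bar F(p,x)-\tau)$ is a contraction. Hence $\bar F(p,x)=\tau$ has a unique solution, and $1/M\le|x|\le1/m$. Set $h^*=x/|x|$. Then $\tau^\top h^*=F^\top h^*/|F|\ge m/M$.

Solutions for two sets of data satisfy $m|x-x'|\le|\tau-\tau'|+(L/m)|p-p'|$, which gives the Lipschitz property. If $F$ is $C^q$, the symmetric part of $\partial_x\bar F$ is at least $mI$, and the implicit function theorem applies. ∎

Along the path, we write $h^*(\varpi)$ and $b(\varpi)$ for the values at $(p_d(\varpi),\tau(\varpi))$. Note that $b\perp\tau$.

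### 3.1 Regressors for the crab vector

A *regressor* is a $C^1$ family of linear operators $Y(\varpi):\mathcal H\to\mathbb R^3$ on a Hilbert space $\mathcal H$, such that $\tau^\top Y=0$ and $Y,Y'$ are uniformly bounded. The adjoint is denoted by $Y^\top$. Each $\eta\in\mathcal H$ defines a residual $r\perp\tau$ through

$$b(\varpi)=Y(\varpi)\eta+r(\varpi). \tag{7}$$

One regressor serves for all fields. If $|p_d|\le D$, let $\zeta=(p_d/D,\tau)\in[-1,1]^6$. If $F$ is independent of $p$, take $\zeta=(0,\tau)$ on any path. For square-summable $\eta_j^c,\eta_j^s\in\mathbb R^3$, define

$$Y\eta=\Pi\sum_{j\in\mathbb Z^6}\frac{\eta_j^c\cos(j^\top\zeta)+\eta_j^s\sin(j^\top\zeta)}{(1+|j|^2)^{5/2}} . \tag{8}$$

**Proposition 2.** *In either case, (8) is a regressor. For every monotone $F$, $\inf_\eta\sup_\varpi|r|=0$. If $F$ is also $C^5$, then $r\equiv0$ for some $\eta$ that depends only on $F$ and, in the first case, on $D$.*

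**Proof.** The first claim holds because $\zeta'$ and $\Pi'$ are bounded and continuous, and $\sum_{j\in\mathbb Z^6}|j|^2(1+|j|^2)^{-5}<\infty$.

Write $\zeta=(\zeta_1,\zeta_2)$. Multiply $b(D\zeta_1,\zeta_2/|\zeta_2|)$ by a smooth cutoff that equals one on $\{|\zeta_1|\le1,\ |\zeta_2|=1\}$ and is supported in $(-\pi,\pi)^6$ away from $\zeta_2=0$. In the second case, take $D=1$. The result is a continuous function on the torus, so it is a uniform limit of trigonometric polynomials. If $F$ is $C^5$, Parseval's identity gives $\sum(1+|j|^2)^5|b_j|^2<\infty$ for its Fourier coefficients $b_j$. Since $\Pi b=b$, both remaining claims follow. ∎

A smooth closed path of length $\ell$ admits a simpler choice. Let $E(\varpi)\in\mathbb R^{3\times2}$ be a smooth periodic orthonormal frame of the normal plane, and let $\omega=2\pi/\ell$. For $\eta_j^c,\eta_j^s\in\mathbb R^2$, with $\eta_0^s$ omitted, set

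$$Y\eta=E\sum_{j=0}^{\nu}\frac{\eta_j^c\cos(j\omega\varpi)+\eta_j^s\sin(j\omega\varpi)}{1+j^2}. \tag{9}$$

Here $Y$ and $Y'$ are bounded uniformly in $\nu\le\infty$. For $\nu=\infty$, every periodic $C^2$ normal field equals $Y\eta$, with $|\eta|$ bounded by a constant times its $C^2$ norm.

### 3.2 Comparison with the spherical formulation

On a level path, the components of (6) in the path frame are

$$b=[0,\ \tan\beta_c,\ \tan\alpha_c/\cos\beta_c]^\top .$$

On a level circle in a uniform horizontal current, $\sin\beta_c$ equals the cross-track component of $v_c/V$. It runs through a full oscillation on every lap, whereas the parameter $\eta$ in (7) is constant.

A constant $|\beta_c|<\pi/2$ with $\alpha_c=0$ is a rotation about the vertical, which is monotone. A constant $\alpha_c\ne0$ does not define a continuous field at vertical headings, so that idealization lies outside Definition 1.

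## 4 ALOS guidance law for curved 3-D paths

Choose a regressor $Y$, a look-ahead distance $\Delta>0$, gains $k,\lambda>0$, and a bound $R\in(0,\infty]$. The law has two modes.

*Tracking.* The parameter $\varpi$ follows the foot point, and

$$h=\frac{x}{|x|},\qquad x=\tau-\hat b-\frac e\Delta,\qquad \hat b=Y(\varpi)\hat\eta, \tag{10}$$

$$\dot{\hat\eta}=kY^\top\Big(\dot p+\frac{\lambda e}{|x|}\Big). \tag{11}$$

Since $\tau^\top x=1$, the law has no singularity. If $|\hat\eta|$ reaches $2R$, then $\hat\eta$ is reset to $\hat\eta/2$. If $|e|$ reaches $\rho$, the law switches to homing.

*Homing.* Both $\varpi$ and $\hat\eta$ are frozen, and $h=-e/|e|$. As soon as $|e|\le\rho/2$, the parameter $\varpi$ is moved to the foot point and tracking resumes.

The law starts in the homing mode, from any $p$, any $\varpi$ and any $|\hat\eta|<2R$.

No velocity sensor is needed for (11). Because $Y^\top\tau=0$, it is equivalent to

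$$\hat\eta=\xi+kY^\top e,\qquad d\xi=\frac{k\lambda}{|x|}Y^\top e\,dt-kY'^{\top}e\,d\varpi , \tag{12}$$

with $\xi$ reinitialized at each switch. The error $e$ is thus integrated over time and over the path parameter, and is never differentiated.

The analysis uses the following assumptions.

**Assumption 1.** The field $F$ is monotone.

**Assumption 2.** The signals $V$ and $d$ are measurable, with $0<V_{\min}\le V(t)\le V_{\max}$ and $|d(t)|\le mV_{\min}/4$.

Autopilot errors can be included in $d$ if they respect this bound at all times, including just after a switch. The design parameters must satisfy

$$\kappa\rho\le\tfrac12,\qquad L\rho\le\tfrac m4,\qquad \Delta(\lambda+KLV_{\max})^2<2m\lambda V_{\min}. \tag{13}$$

These conditions always hold for small $\rho$ and $\Delta$, and they leave $k$ free. When $L=0$, any $\Delta$ is allowed if $\lambda<2mV_{\min}/\Delta$.

With $\tilde\eta=\eta-\hat\eta$, define

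$$W=\frac{|\tilde\eta|^2}{2k}+\frac{|e|^2}{2\Delta},\qquad Q=\min\{|e|,\rho\}^2+|h-h^*(\varpi)|^2 .$$

Let $S(t)$ count the mode changes and resets between the initial time $t_0$ and $t$.

**Theorem 1 (Global convergence).** *Let Assumptions 1–2 and (13) hold. Take any $\eta$ with $|\eta|\le R$, and let $r$ be its residual. Every solution exists for all $t\ge t_0$ and satisfies*

$$W(t)+c\int_{t_0}^tQ\le W(t_0)+C\int_{t_0}^t(|r|^2+|d|^2), \tag{14}$$

$$S(t)\le2+CW(t_0)+C\int_{t_0}^t(|r|^2+|d|^2). \tag{15}$$

*The constants depend only on $m,M,L,V_{\min},V_{\max}$ and $\rho,\Delta,k,\lambda,R$. If $r\equiv0$ and $d\in L^2$, there are finitely many switches, and*

$$e\to0,\qquad h-h^*\to0,\qquad \hat b-b\to0,\qquad \liminf_{t\to\infty}\dot\varpi\ge\tfrac34mV_{\min}. \tag{16}$$

**Proof.** *Existence.* In each mode, the closed loop is locally Lipschitz in the state and measurable in time, and $\dot p,\dot\varpi,\dot{\hat\eta}$ are bounded. The duration of a tracking phase and the time between resets therefore have positive lower bounds. Solutions exist for all time.

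*Tracking.* Put $N=|x|$, $x^*=\tau-b$ and $\delta=x-x^*$. Proposition 1 and (7) give

$$\delta\perp\tau,\qquad 1\le N\le K+|\delta|,\qquad Y\tilde\eta=\delta+e/\Delta-r. \tag{17}$$

Differentiate $W$ using (1) and (11). The terms $e^\top\dot p/\Delta$ cancel, leaving

$$N\dot W=-N\delta^\top\dot p-\lambda\delta^\top e-\frac\lambda\Delta|e|^2+r^\top(N\Pi\dot p+\lambda e). \tag{18}$$

Let $w=V(F(p,h)-F(p_d,h))+d$. By (4), (13) and Assumption 2,

$$|w|\le VL|e|+|d|\le mV/2 .$$

Since $\bar F(p_d,x^*)$ is parallel to $\tau$, we have

$$N\Pi\dot p=V\Pi\big(\bar F(p_d,x)-\bar F(p_d,x^*)\big)+N\Pi w .$$

Applying (4) and (17) yields

$$N\delta^\top\dot p\ge mV|\delta|^2-(K+|\delta|)|\delta||w|\ge\tfrac12mV|\delta|^2-K|\delta||w|,$$

$$N|\Pi\dot p|\le(M+m/2)V|\delta|+K|w| .$$

Inserting these bounds in (18) gives

$$\begin{aligned}N\dot W\le{}&-\tfrac12mV_{\min}|\delta|^2+(\lambda+KLV_{\max})|\delta||e|-\frac\lambda\Delta|e|^2\\&+K|\delta||d|+C|r|(|\delta|+|e|+|d|).\end{aligned}$$

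The quadratic form on the first line is negative definite by (13). Young's inequality and $N\ge1$ now give

$$\dot W\le-c\,\frac{|\delta|^2+|e|^2}{N}+C(|r|^2+|d|^2). \tag{19}$$

By (5), $|h-h^*|^2\le|\delta|^2/N$. If $|\delta|\le1$, then $|e|^2\le(K+1)|e|^2/N$. If $|\delta|>1$, then $|\delta|^2/N\ge1/(K+1)$, so $|e|^2\le\rho^2(K+1)|\delta|^2/N$. Thus, however large $\hat\eta$ is, (19) implies

$$\dot W\le-cQ+C(|r|^2+|d|^2). \tag{20}$$

*Homing.* Positive surge gives

$$\frac{d|e|}{dt}=-h^\top\dot p\le-\tfrac34mV_{\min}.$$

Each homing phase therefore ends in finite time. Since $|e|\ge\rho/2$ and $Q\le\rho^2+4$, inequality (20) holds here too, after reducing $c$. Every completed homing phase that follows tracking lowers $W$ by at least $3\rho^2/(8\Delta)$.

*Jumps.* Moving to the foot point does not increase $W$. At a reset,

$$|\eta-\hat\eta|^2-|\eta-\hat\eta/2|^2=\tfrac34|\hat\eta|^2-\langle\eta,\hat\eta\rangle\ge R^2,$$

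so $W$ drops by at least $R^2/(2k)$. Integration of (20) proves (14). The sum of the drops due to homing and resets is at most the right-hand side of (14). Allowing for an initial and an unfinished homing phase proves (15).

*Convergence.* Let $r\equiv0$ and $d\in L^2$. Then $\hat\eta$ is bounded, $Q$ is integrable, and switching stops. The last mode is tracking, since homing always ends. After the last switch, $e$, $x$ and $h^*$ are Lipschitz in time, and hence so is $Q$. Barbalat's lemma gives $Q\to0$.

Since $x=h/(\tau^\top h)$ and $\tau^\top h^*\ge1/K$, we obtain $\delta\to0$, and therefore $b-\hat b=\delta+e/\Delta\to0$. Finally,

$$\tau^\top\dot p=V|F(p_d,h^*)|+\tau^\top d+o(1),$$

and (1) gives the last claim of (16). ∎

**Corollary 1 (Exact path following in an unknown field).** *Let Assumptions 1–2 and (13) hold, with $d\in L^2$. Suppose that the path is bounded or that $F$ is independent of $p$. Use the regressor (8) and $R=\infty$. Then every solution satisfies $t^{-1}\int_{t_0}^tQ\to0$. If $F$ is $C^5$, every solution satisfies (16).*

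**Proof.** The closed loop does not depend on $\eta$. By (14), $\limsup t^{-1}\int_{t_0}^tQ\le C\sup|r|^2$ for every $\eta$. Both claims follow from Proposition 2 and Theorem 1. ∎

**Remark 2.** The rotation of the path frame about its tangent limits Coates and Fossen (2025) to a local result on general curves. It does not appear in (18). Curvature enters only through $\rho$, and no bound on the rates of the crab angles is imposed. For a $C^5$ field, the bound on $\int Q$ is the same for all paths in a given ball with curvature at most $\kappa$.

Excitation upgrades the convergence to exponential stability.

**Theorem 2 (USGES).** *In the setting of Theorem 1, let $R=\infty$. Suppose that, for some $\ell,\mu>0$,*

$$\int_s^{s+\ell}|Y(\varpi)v|^2d\varpi\ge\mu|v|^2\qquad\text{for all }s\in\mathbb R,\ v\in\mathcal H. \tag{21}$$

*For each $W_0>0$, there are $a,C,\varepsilon_0>0$ such that $W(t_0)\le W_0$ and $|r|+|d|\le\varepsilon\le\varepsilon_0$ imply*

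$$W(t)\le C\exp(-a(t-t_0))\,W(t_0)+C\varepsilon^2 .$$

*In particular, $(e,\tilde\eta)=(0,0)$ is USGES when $r=d=0$.*

**Proof.** Let $T=1+3\ell/(mV_{\min})$. Consider an interval $[t,t+T]$ on which $W\le W_0+1$, and put $I=\int_t^{t+T}Q$. We claim that

$$W(t+T)\le C(I+\varepsilon^2). \tag{22}$$

It suffices to prove this for small $I$. The norm $|e|$ has bounded rate and jumps only downwards. If $|e|\ge\rho/2$ at some time in $[t+1,t+T]$, then $|e|\ge\rho/4$ for a fixed time beforehand, and $I$ is not small. Hence the law is tracking on $[t+1,t+T]$.

On that interval $N$ is bounded, so $x=h/(\tau^\top h)$ gives $|\delta|\le C\sqrt Q$. Also, $|\dot p-VF(p_d,h^*)|\le C(\sqrt Q+\varepsilon)$. It follows that

$$|\Pi\dot p|+|\dot{\hat\eta}|\le C(\sqrt Q+\varepsilon),\qquad \dot\varpi\ge\tfrac23mV_{\min}-C(\sqrt Q+\varepsilon).$$

Thus $|e|$ and $\tilde\eta$ vary by at most $C(\sqrt I+\varepsilon)$. In particular, $|e(t+T)|^2\le C(I+\varepsilon^2)$. For small $I$ and $\varepsilon$, the parameter $\varpi$ advances by at least $\ell$. Then (21), the bound on $|\dot\varpi|$ and (17) give

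$$\mu|\tilde\eta(t+T)|^2\le\int_{t+1}^{t+T}|Y(\varpi(s))\tilde\eta(t+T)|^2|\dot\varpi(s)|\,ds\le C(I+\varepsilon^2).$$

This proves (22). Combining it with (14) on $[t,t+T]$ yields

$$W(t+T)\le\vartheta W(t)+C\varepsilon^2,\qquad \vartheta<1 .$$

Within each interval, $W$ grows by at most $C\varepsilon^2$. For small $\varepsilon_0$, induction preserves $W\le W_0+1$ and gives the stated estimate. ∎

Condition (21) holds for (9) with finite $\nu$ on every smooth closed path. No probing signal is needed.

## 5 Number of adaptive states

The estimate in Corollary 1 is infinite-dimensional. We now determine what is lost with $n$ states.

Fix a smooth simple closed path of length $\ell$, an integer $q\ge2$ and $B>0$. Let $\mathcal C$ be the set of smooth currents with $|v_c|\le1/2$ whose derivatives of orders $1,\dots,q$ have norm at most $B$. The vehicle is

$$\dot p=h+v_c(p),\qquad v_c\in\mathcal C .$$

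Definition 1 holds with $m=1/2$, $M=3/2$ and $L=B$. Fix $\rho$ as in (13).

**Definition 2 ($n$-state law).** An *$n$-state law with bounds $(Z,\Lambda)$* generates $h$, $\varpi$ and a state $z\in\mathbb R^n$ with Euclidean norm $|z|\le Z$. It may switch, and reset $(\varpi,z)$, at a locally finite set of instants. Between consecutive instants, one of the following holds:

- $|e|\ge\rho/2$ throughout, and the law is otherwise arbitrary.
- $|e|\le\rho$, the parameter $\varpi$ follows the foot point, and

$$h=H(\varpi,e,z),\qquad \dot z=G(\varpi,e,z,\dot p). \tag{23}$$

The maps $H$ and $G$ are fixed, $\ell$-periodic in $\varpi$, and $\Lambda$-Lipschitz on $\{|e|\le\rho,\ |z|\le Z,\ |\dot p|\le3/2\}$. The map $H$ takes values in $S^2$.

The definition covers Lipschitz integral, adaptive and observer-based laws with bounded states, even if their updates use the ground velocity. It excludes sliding-mode and fractional-power feedback. We measure performance by

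$$J=\limsup_{t\to\infty}\frac1t\Big(\int_0^tQ+S(t)\Big),$$

where $S$ counts the switching instants.

**Theorem 3 (Accuracy with $n$ states).**

*(i) There are $Z,\Lambda,C$ such that, for each $n\ge2$, the law (9)–(11) with suitable $\nu$ is an $n$-state law with bounds $(Z,\Lambda)$, and $J\le Cn^{-2q}$ for every $v_c\in\mathcal C$ and every solution.*

*(ii) For all $Z,\Lambda$, there is $c>0$ with the following property. For each $n\ge2$ and each $n$-state law with these bounds, there is $v_c\in\mathcal C$ for which every solution on $[0,\infty)$ has $J\ge c(n\log n)^{-2q}$.*

**Proof.** (i) Take $\nu=\lfloor(n-2)/4\rfloor$, so that $\hat\eta$ has $4\nu+2\le n$ components. The crab vector is

$$b=\frac{\Pi v_c}{\sqrt{1-|\Pi v_c|^2}},$$

so $E^\top b$ is bounded in $C^q$ uniformly over $\mathcal C$. By Jackson's theorem, a de la Vallée Poussin mean of degree at most $\nu$ approximates it uniformly within $Cn^{-q}$ (DeVore and Lorentz, 1993). For $\nu\le1$, use the zero polynomial. These means do not increase the modulus of any Fourier coefficient.

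Since $q\ge2$, we obtain $|r|\le Cn^{-q}$ and $|\eta|\le R$, with $R$ independent of $n$ and $v_c$. Use this $R$ in the law, with fixed gains satisfying (13). Then (14)–(15) give the bound on $J$. Definition 2 holds with $z=\hat\eta$ and $Z=2R$, where $e$ is replaced by $\Pi e$ in (10) to define $H$ and $G$ on the whole domain. The Lipschitz constants are independent of $n$, because the bounds on $Y$ and $Y'$ are.

(ii) We use a packing argument of the kind used for Lipschitz widths (Petrova and Wojtaszczyk, 2023).

*A family of currents.* Fix a nonzero $\chi\in C_c^\infty(0,1)$. For an integer $P\ge8$ and $\sigma\in\{0,1\}^P$, let

$$g_\sigma(s)=aP^{-q}\sum_{j=0}^{P-1}\sigma_j\,\chi(Ps/\ell-j),\qquad 0\le s\le\ell .$$

Let $E_1$ be the first column of $E$. Extend $g_\sigma E_1$ from the path to $\mathbb R^3$ using a fixed tubular neighborhood and cutoff. For small $a>0$, independent of $P$, all these currents belong to $\mathcal C$. Their ideal headings

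$$h^*_\sigma=\sqrt{1-g_\sigma^2}\,\tau-g_\sigma E_1$$

are Lipschitz in $\varpi$, uniformly in $P$ and $\sigma$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there is a set $\Sigma$ of at least $2^{P/8}$ words, any two of which differ in at least $P/8$ places. Hence, for distinct $\sigma,\sigma'\in\Sigma$,

$$\int_0^\ell|h_\sigma^*-h_{\sigma'}^*|^2ds\ge c_0P^{-2q}. \tag{24}$$

*Windows of small error.* Put $\varepsilon=c_1P^{-q}$ with $c_1$ small. Suppose that each $\sigma\in\Sigma$ has a solution with $J<\varepsilon^2$. Such a solution has a time window of length $2\ell$ on which $\int Q$ plus the number of switches is below $2\ell\varepsilon^2$. For small $c_1$, the window contains no switch, and (23) holds on it. Shift all windows to $[0,2\ell]$. The constants below do not depend on $n$, $P$ or $c_1$.

On a window, $\Pi h^*_\sigma=-v_c(p_d)$, so

$$\dot p-(\tau^\top h)\tau=\Pi(h-h_\sigma^*)+v_c(p)-v_c(p_d).$$

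Define $u_0(\varpi,z)=\tau^\top H(\varpi,0,z)$. The last identity gives $|\dot p-u_0\tau|\le C\sqrt Q$. By (1) and (23), the pair $(\varpi,z)$ therefore solves

$$\dot\varpi=u_0,\qquad \dot z=G(\varpi,0,z,u_0\tau) \tag{25}$$

up to an error of size $C\sqrt Q$, whose integral is at most $C\varepsilon$. System (25) does not depend on $\sigma$, and its Lipschitz constant depends only on $\Lambda$ and $\kappa$.

*Separation of initial states.* Suppose that the windows for distinct $\sigma,\sigma'$ start at points $(\varpi\bmod\ell,z)$ within distance $\varepsilon$. By Grönwall's inequality, their states stay within $C\varepsilon$. Their headings then differ by at most $C\varepsilon$ in $L^2$. Each heading is also within $C\varepsilon$ of its ideal heading in $L^2$. Along the first solution, we thus have

$$\int_0^{2\ell}|h^*_\sigma(\varpi(t))-h^*_{\sigma'}(\varpi(t))|^2dt\le C\varepsilon^2 .$$

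Moreover, $|\dot\varpi|\le3$ and $\dot\varpi\ge\sqrt3/2-C\sqrt Q$, so the window covers a full lap. The integral in (24) is therefore at most $Cc_1^2P^{-2q}$. This is a contradiction for small $c_1$.

*Counting.* The initial points are thus $\varepsilon$-separated in a ball of radius $Z+\ell$ in $\mathbb R^{n+1}$. Comparing volumes gives

$$2^{P/8}\le(CP^q)^{n+1}.$$

This fails for $P=\lceil C_2n\log n\rceil$ when $C_2$ is large, uniformly in $n\ge2$. For that $P$, some current in the family has $J\ge c_1^2P^{-2q}$ along every solution. ∎

**Remark 3.** It follows that no law of Definition 2 achieves $e\to0$ and $\varpi\to\infty$ with finitely many switches for all $v_c\in\mathcal C$. Indeed, $\Pi\dot p$ would eventually be Lipschitz in time, so $e\to0$ would force $\Pi\dot p\to0$. Of the two headings with zero cross-track velocity, only $h^*$ moves the vehicle forward. Hence $Q\to0$ and $J=0$, contrary to (ii).

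## 6 Extension to non-monotone crab fields

In the plane, an invertible map from heading to course with small crab angles is increasing. On the sphere, such a map can twist about the direction of travel. A bound on the crab angles, however small, therefore cannot replace Assumption 1 in Theorem 2.

**Proposition 3.** *Consider a straight path, with $V=1$ and $d=0$. For each $\varepsilon>0$, there is a family $F_\phi$, $\phi\in[-\pi,\pi]$, of diffeomorphisms of $S^2$ that fix $\tau$, move every heading by an angle of at most $\varepsilon$, and have the following property. For any finite-dimensional $C^1$ law $h=H(e,z)$, $\dot z=G(e,z)$, no equilibrium with $e=0$ and $h=\tau$ is locally exponentially stable for all $\phi$.*

**Proof.** Let $F_\phi$ rotate $h$ about $\tau$ by the angle $\phi\chi(\tau^\top h)$. Here $\chi$ is smooth, equals one for $h$ near $\tau$, and vanishes outside the cap of angular radius $\varepsilon/2$. In a constant normal frame, put $y=E^\top e$ and $u=E^\top h$. Near the equilibrium, $\dot y=R_\phi u$, where $R_\phi$ is a planar rotation.

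Let $(A_c,B_c,C_c,D_c)$ be the linearized law, and let $\mathcal K(s)$ be its transfer matrix from $y$ to $u$. Suppose that the linearized closed loop is Hurwitz for all $\phi$. The realization is then stabilizable and detectable, so every eigenvalue of $A_c$ in $[0,\infty)$ is a pole of $\mathcal K$.

The function $\|\mathcal K(s)\|-s$ tends to $-\infty$ as $s\to\infty$. It tends to $+\infty$ as $s$ decreases to the largest such eigenvalue. If there is none, it is continuous on $[0,\infty)$ and nonnegative at zero. In both cases, there are $s\ge0$ outside the spectrum of $A_c$ and a unit vector $y$ with $|\mathcal K(s)y|=s$.

Choose $\phi$ so that $R_\phi\mathcal K(s)y=sy$. Then $(y,(sI-A_c)^{-1}B_cy)$ is a closed-loop eigenvector with eigenvalue $s\ge0$, a contradiction. ∎

Convergence remains possible. On a smooth closed path, call $F$ *regular* if the following hold:

- $F$ is $C^2$, and $m:=\inf h^\top F>0$.
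- There is a continuous periodic heading $h^*(\varpi)$ such that $F(p_d,h^*)$ is a positive multiple of $\tau$.
- The map $h\mapsto F(p_d,h)/|F(p_d,h)|$ has an invertible differential at $h^*(\varpi)$ for every $\varpi$.

**Theorem 4 (Convergence without monotonicity).** *For each smooth closed path, there is a single switched law, with a function-valued estimate and using only position, that has the following property. For $d=0$, every regular $F$, every measurable $V$ lying between two positive constants, and every initial position, it switches finitely often and achieves $e\to0$ and $\liminf\varpi(t)/t>0$.*

**Proof.** We combine (11) with a dense search in the manner of Mårtensson (1985). Use (9) with $\nu=\infty$, and take $\kappa\rho\le1/2$.

*The law.* Enumerate all tuples $(\beta_i,B_i,\Delta_i,\rho_i,v_i)$, where $\beta_i(\varpi)\in\mathbb R^2$ and $B_i(\varpi)\in\mathbb R^{2\times2}$ are $\ell$-periodic trigonometric polynomials with rational coefficients. The other entries are positive rationals, with $\rho_i<\rho$.

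Trial $i$ homes until $|e|\le\rho_i$, which takes finite time by positive surge. At that time $t_i$, it moves $\varpi$ to the foot point and sets $\hat\eta=0$. It then follows the foot point and applies

$$h=\frac{\tau+Eu}{|\tau+Eu|},\qquad u=-\beta_i-B_iE^\top\Big(Y\hat\eta+\frac e{\Delta_i}\Big),\qquad \dot{\hat\eta}=Y^\top(\dot p+e).$$

The update is realized as in (12). The next trial begins as soon as one of the following inequalities fails:

$$|e|<\rho,\qquad \int_{t_i}^t|e|^2<1,\qquad \varpi(t)-\varpi(t_i)>v_i(t-t_i)-1. \tag{26}$$

If a trial never ends, (26) and Barbalat's lemma give the conclusion, since $d|e|^2/dt$ is bounded. It remains to find one tuple whose trial cannot end, whenever it starts.

*A successful trial.* Define $b$ by (6), which is possible because $\tau^\top h^*>0$. Let $y=E^\top e$ and $\beta=E^\top b$, and write $E^\top F(p,h)=f(\varpi,y,u)$. Then $f(\varpi,0,-\beta)=0$, and $A(\varpi)=\partial_uf(\varpi,0,-\beta)$ is invertible by regularity. The implicit function theorem shows that $\beta$ is $C^2$.

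First choose $B_i$ with $\sup\|AB_i-I\|\le1/4$, and put $\delta=B_i^{-1}(u+\beta)$. By compactness, there are $\varepsilon\in(0,\rho)$ and $L_0>0$ such that $|\delta|,|y|\le\varepsilon$ implies

$$\delta^\top f\ge\tfrac12|\delta|^2-L_0|\delta||y|,\qquad \dot\varpi\ge\tfrac12mV_{\min}.$$

These constants do not depend on the other entries of the tuple.

Define $\eta$ by $Y\eta=EB_i^{-1}(\beta-\beta_i)$. Then $E^\top Y\tilde\eta=\delta+y/\Delta_i$. While $|\delta|,|y|\le\varepsilon$, the function $W=|\tilde\eta|^2/2+|e|^2/(2\Delta_i)$ satisfies

$$\dot W=-V\delta^\top f-\delta^\top y-|y|^2/\Delta_i\le-|e|^2,$$

provided that we choose $\Delta_i$ with

$$\frac1{\Delta_i}\ge1+\frac{(1+L_0V_{\max})^2}{2V_{\min}} .$$

Taking $\beta_i$ close to $\beta$ in $C^2$ and $\rho_i$ small makes $W(t_i)$ arbitrarily small, uniformly in the starting point. Choose them so that $W(t_i)<1$ and so that $W\le W(t_i)$ forces $|\delta|,|y|<\varepsilon$. Finally, take $v_i<mV_{\min}/2$. Then $W$ never increases, and (26) holds for all $t\ge t_i$. The search stops at this trial or earlier. ∎

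Theorem 4 requires no known bounds on the field or the speed. It is an existence result and gives no useful bound on the transient.

## 7 Conclusions

For steady, monotone $C^5$ crab fields and gains satisfying (13), an ALOS law with a function-valued estimate converges globally on all bounded 3-D paths of bounded curvature. The same holds on unbounded paths if the field does not depend on position. On smooth simple closed paths, truncating the estimate gives nearly the best accuracy available to laws with bounded states and Lipschitz constants. On closed paths, convergence is also possible for regular fields that are not monotone.

The analysis is kinematic. Autopilot lag, sway and heave transients, and unsteady currents enter only through the bounded disturbance, and position noise is not treated. Exact convergence with the full vehicle dynamics and the logarithmic gap in Theorem 3 remain open.
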